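# Forbidden Subposets and the Approximability of Single Machine Scheduling under Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sitters gave a polynomial time approximation scheme (PTAS) for $1|prec|\sum w_jC_j$ on interval orders, which are the orders with no induced $\mathbf 2+\mathbf 2$. We determine which other posets $H$ can take the place of $\mathbf 2+\mathbf 2$. We give a deterministic efficient PTAS for $H$-free orders whenever $H$ is an induced subposet of a disjoint union of V's, of a disjoint union of Λ's, or of a five-element fence plus isolated points. For every other $H$ there is no PTAS unless P = NP; this part uses a gap theorem for bisection from a recent preprint of Bonnet. We also study when the ratio 2 can be beaten. If the comparability graph of $H$ is a forest, then there is a $(2-c_H)$-approximation algorithm for some nonexplicit $c_H>0$. If it has a cycle, then an $\alpha$-approximation for $H$-free orders yields an $(\alpha+\epsilon)$-approximation for all orders.

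**Key words.** total completion time, precedence constraints, approximation algorithms, interval orders, forbidden subposets

**AMS subject classifications.** 68W25, 90B35, 06A07

## 1. Introduction

In the problem $1|prec|\sum w_jC_j$ we are given a partially ordered set $(J,\prec)$ of $n$ jobs with rational processing times $p_j\ge0$ and weights $w_j\ge0$. A schedule is a linear extension of $\prec$. Its value, to be minimized, is $\sum_j w_jC_j$, where $C_j$ is the total processing time of the jobs up to and including $j$.

Several 2-approximation algorithms are known [7, 17]. Ambühl, Mastrolilli, and Svensson [3] excluded a PTAS unless NP has randomized subexponential algorithms, and Bansal and Khot [5] showed that 2 is optimal under a variant of the unique games conjecture. Better results hold for special orders. Series parallel orders [15] and two-dimensional orders [1, 10] can be solved exactly. Ambühl et al. [2] obtained ratios below 2 for several classes of bounded fractional dimension, including orders of bounded degree and interval orders. They also proved that the interval order case is NP-hard. Sitters [22] then gave a PTAS for it, with running time $n^{O_\epsilon(1)}$.

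Sitters points out that only one lemma in his analysis depends on the type of order. That lemma replaces the precedence constraints by a list of admissible time slots for each job. Now, interval orders are defined by one forbidden induced subposet, as are series parallel orders and orders of bounded width. So what does one gain from excluding an arbitrary fixed poset $H$? To our knowledge this question has not been considered.

Write $\mathbf 1$ for a point, $\mathbf 2$ for a two-element chain, $+$ for disjoint union, and $tH$ for $t$ disjoint copies of $H$. Let $\mathsf V$ be the poset $a\succ b\prec c$, let $\mathsf W$ be the fence $a\succ b\prec c\succ d\prec e$, and let $\Lambda$ and $\mathsf M$ be their duals. An order is *$H$-free* if no induced subposet is isomorphic to $H$. Call $H$ *tame* if, for some $t$, it is an induced subposet of one of
$$t\mathsf V,\qquad t\Lambda,\qquad \mathsf W+t\mathbf 1,\qquad \mathsf M+t\mathbf 1 .$$
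We prove the following for $H$-free orders.

1. If $H$ is tame, there is an efficient PTAS (EPTAS), that is, one whose running time is $f(\epsilon)$ times a fixed polynomial. (See Theorem 2.8.)
2. If $H$ is not tame, there is no PTAS unless P = NP. The reduction starts from a gap theorem in the preprint [6], which builds on [19]. (See Theorem 3.5.)
3. If the comparability graph of $H$ is a forest, there is a $(2-c_H)$-approximation algorithm for some $c_H>0$. (See Theorem 4.2.)
4. Otherwise, $H$-free orders are as hard to approximate as arbitrary orders. (See Theorem 4.3.)

For example, excluding $t\mathbf 2$ gives an EPTAS for every $t$, and the case $t=2$ improves the running time in [22]. Excluding $\mathsf V+\mathsf V$ gives an EPTAS, whereas $\mathsf V+\Lambda$ is on the hard side. Fences are tame up to five elements and no further.

The scheme begins with the decomposition of [22]. We do not try to eliminate all precedence constraints by guessing. We guess only until the remaining constraints split into pieces of small weight and length, which a linear program can handle. The guessing is in the spirit of the container method [14]. Branching followed by Gyárfás path separators is familiar from independent set algorithms [4, 8].

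For the third result we need a theorem of Scott, Seymour, and Spirkl [20]: a sparse bipartite graph without a given induced forest has two sets of linear size, one on each side, with no edges between them. We have to find these sets in polynomial time, and we give a short proof that this is possible. The fourth result combines Woeginger's reduction to bipartite orders [23] with the idea of the sparse incomparability lemma [18].

**Notation.** We write ${\downarrow}S$ and ${\uparrow}S$ for the downward and upward closures of $S$. An *ideal* is a downward closed set. The value of a schedule is the sum of $p_iw_j$ over all pairs with $i$ no later than $j$. Hence $\mathrm{OPT}\le p(J)w(J)$, and reversing the order while exchanging $p$ and $w$ gives an equivalent *dual* instance.

Instances with $p(J)w(J)=0$ are trivial. Any other instance can be *normalized* so that $p(J)=w(J)=1$, and then $\mu=(p+w)/2$ is a probability measure on $J$. An *additive scheme* finds, for every fixed $\eta>0$ and in polynomial time, a schedule of value at most $\mathrm{OPT}+\eta\,p(J)w(J)$. Every PTAS is an additive scheme.

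To *schedule by keys* $T_j$ means to scan the jobs in nondecreasing order of $T_j$ and append the unscheduled part of ${\downarrow}j$ in a feasible order. This gives
$$C_j\le p\big({\downarrow}\{i: T_i\le T_j\}\big).\tag{1.1}$$

**Outline.** Section 2 contains the approximation scheme, and section 3 shows that it cannot be extended to any other $H$. Section 4 deals with the ratio 2.

## 2. An approximation scheme for tame posets

### 2.1. A decomposition lemma

The following is the decomposition of [22, section 3.1] in the form that we need.

**LEMMA 2.1.** *Suppose that a class of orders is closed under induced subposets and has an additive scheme whose running time is $f(\eta)$ times a fixed polynomial. Then it has an EPTAS.*

*Proof.* Scale the processing times to integers, and let $C_j$ be the completion times in a 2-approximate schedule. Jobs with $C_j=0$ go first. Let $a=\lceil 8/\epsilon\rceil$. For $b\in\{0,\dots,a-1\}$ and $i\in\mathbb Z$, put $t_i=2^{ai+b}$ and $J_i=\{j: t_i\le C_j<t_{i+1}\}$. Schedule each nonempty $J_i$ with $\eta=2^{-a}$, and concatenate the schedules.

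The set $J_i$ starts by time $t_i$, and $p(J_i)\le2^at_i$. Also $\sum_i\mathrm{OPT}(J_i)\le \mathrm{OPT}$. So the value is at most $\mathrm{OPT}+2\sum_it_iw(J_i)$. As $b$ varies, the number $t_i$ belonging to job $j$ runs through $a$ distinct powers of two that are at most $C_j$, so its average is at most $2C_j/a$. The best $b$ therefore gives value at most $(1+8/a)\mathrm{OPT}$. ∎

For the rest of section 2, $H$ is tame and the instance is normalized and $H$-free. Fix an integer $\kappa\ge2$. For $h=1,\dots,\kappa$, let $I_h^*$ be the set of jobs completed by time $h/\kappa$ in an optimal schedule. The value of a schedule is the integral over time of the unfinished weight, so
$$\mathrm{OPT}\ \ge\ \frac1\kappa\sum_{h=1}^\kappa\big(1-w(I^*_h)\big).\tag{2.1}$$

### 2.2. Guessing a frame

**DEFINITION 2.2.** A *frame* consists of ideals $A_1\subseteq\dots\subseteq A_\kappa$ and $B_1\subseteq\dots\subseteq B_\kappa$ with $A_h\subseteq B_h$. Put $U_h=B_h\setminus A_h$. The *conflict graph* $G$ has vertex set $\bigcup_hU_h$, and two jobs are adjacent if they are comparable and lie in a common $U_h$.

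The frame is *$\lambda$-light* if every closed neighborhood $N[x]$ in $G$ has measure at most $\lambda$. It is *good* if there are ideals $I_1\subseteq\dots\subseteq I_\kappa$ with $A_h\subseteq I_h\subseteq B_h$ and $\mu(I_h\triangle I_h^*)\le1/\kappa$ for all $h$.

**LEMMA 2.3.** *For $\theta>0$ we can find in polynomial time a set of at most $m(\theta)$ jobs, called a $\theta$-net, with the following property. For every job $x$, the net contains $z$ and $z'$ with $\mu({\downarrow}x\,\triangle\,{\downarrow}z)\le\theta$ and $\mu({\uparrow}x\,\triangle\,{\uparrow}z')\le\theta$. Here $m(\theta)$ depends only on $\theta$ and $H$.*

*Proof.* We show that the sets ${\downarrow}x$ have VC-dimension less than $|H|$. Suppose that they shatter a set $S$ of size $|H|$. Then $S$ is an antichain. Identify its elements with those of $H$. For each nonminimal $v\in H$, choose a job $z_v$ such that ${\downarrow}z_v\cap S$ consists of $v$ and its predecessors in $H$. The jobs $z_v$ lie outside $S$ and are pairwise incomparable. Since $H$ has no three-element chain, they induce a copy of $H$ together with the minimal elements of $H$. This is a contradiction.

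Greedily choose a maximal family of sets ${\downarrow}z$ whose pairwise symmetric differences have measure more than $\theta$. By the packing lemma [13], it has $O(1/\theta)^{|H|}$ members. Do the same for the sets ${\uparrow}z$. ∎

**LEMMA 2.4.** *For $0<\lambda\le1$ we can compute a list of $\lambda$-light frames, at least one of which is good. The length of the list is bounded in terms of $H,\kappa,\lambda$, and the running time is such a bound times a fixed polynomial.*

*Proof.* Let $\delta=\lambda/(2\kappa)$ and $\theta=\delta/(2\kappa^2)$, and take a $\theta$-net. First consider a single unknown ideal $I$. We maintain ideals $A\subseteq B$, starting from $A=\emptyset$ and $B=J$. Their *error* is $\mu(A\setminus I)+\mu(I\setminus B)$. With $U=B\setminus A$, define
$$U^\downarrow=\{x\in U:\mu({\downarrow}x\cap U)>\delta\},\qquad U^\uparrow=\{x\in U:\mu({\uparrow}x\cap U)>\delta\}.$$
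Repeat the following.

(a) If some $x\in U^\downarrow$ is in $I$, take its net element $z$ and replace $A$ by $A\cup({\downarrow}z\cap B)$.

(b) Otherwise, if some $x\in U^\uparrow$ is not in $I$, take its net element $z'$ and replace $B$ by $A\cup(B\setminus{\uparrow}z')$.

(c) Otherwise, output $(A\cup U^\uparrow,\ B\setminus U^\downarrow)$ and stop.

Steps (a) and (b) increase the error by at most $\theta$ and decrease $\mu(U)$ by at least $\delta/2$. So there are at most $2/\delta$ of them. Step (c) outputs two nested ideals and adds no error, since $U^\uparrow\subseteq I$ and $U^\downarrow\cap I=\emptyset$. The final error is at most $1/\kappa^2$.

Without knowing $I$, we try every sequence of at most $2/\delta$ updates by net elements, followed by (c), and keep the nested outputs. For any output $(A,B)$ and any $x\in B\setminus A$, the set $({\downarrow}x\cup{\uparrow}x)\cap(B\setminus A)$ has measure at most $2\delta$.

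For every $\kappa$-tuple of outputs $(A'_h,B'_h)$, form the frame
$$A_h=\bigcup_{g\le h}A'_g,\qquad B_h=A_h\cup\bigcap_{g\ge h}B'_g.$$
It is $\lambda$-light because $U_h\subseteq B'_h\setminus A'_h$. Suppose that each $(A'_h,B'_h)$ has error at most $1/\kappa^2$ for $I^*_h$. Then the ideals $I_h=A_h\cup(I^*_h\cap B_h)$ are nested, and
$$\mu(I_h\triangle I_h^*)\le\sum_{g\le h}\mu(A'_g\setminus I^*_g)+\sum_{g\ge h}\mu(I^*_g\setminus B'_g)\le\frac1\kappa .$$
Hence this frame is good. ∎

### 2.3. Construction of the schedule

Let $\gamma=1/\kappa^2$. A *splitter* is a set $Q$ of vertices of $G$ such that $Q$ and every component of $G-Q$ have measure at most $\gamma$. The next proof uses a face dimension argument that is standard in budgeted optimization [12].

**LEMMA 2.5.** *Given a good frame and a splitter, we can find in polynomial time a schedule of value at most $\mathrm{OPT}+13/\kappa$.*

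*Proof.* Take variables $x_{jh}\in[0,1]$ for $j\in J\setminus Q$ and $h\le\kappa$. Let $\mathcal P$ be the polytope given by the constraints

- $x_{jh}=1$ for $j\in A_h$, and $x_{jh}=0$ for $j\notin B_h$;
- $x_{jh}\le x_{j,h+1}$ for $h<\kappa$;
- $x_{ih}\ge x_{jh}$ whenever $i\prec j$ and $i,j\in U_h\setminus Q$.

Apart from fixed coordinates, $\mathcal P$ is a product with one factor for each component of $G-Q$. Each factor is integral, since it is defined by difference constraints and integer bounds.

Maximize $\sum_{j,h}w_jx_{jh}$ over $\mathcal P$ subject to the $\kappa$ budgets $\sum_jp_jx_{jh}\le(h+2)/\kappa$. The ideals $I_h$ of Definition 2.2 give a feasible point of value at least $\sum_hw(I^*_h)-2-\kappa w(Q)$.

An optimal vertex $x$ lies on a face of $\mathcal P$ of dimension at most $\kappa$. It is therefore integral on all but at most $\kappa$ components. Add these components to $Q$ to obtain $Q'$. Then $\mu(Q')\le2/\kappa$.

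Let $I'_h={\downarrow}\{j\notin Q':x_{jh}=1\}$. These ideals are nested. Suppose that $i\prec j$, both are outside $Q'$, and $x_{jh}=1$. Then either $i\in A_h$ or $i,j\in U_h$, and in both cases $x_{ih}=1$. So taking the closure adds only jobs of $Q'$, and
$$p(I'_h)\le\frac{h+6}\kappa,\qquad\sum_hw(I'_h)\ge\sum_hw(I_h^*)-2-\kappa w(Q')\ge\sum_hw(I^*_h)-6 .$$
Take a schedule that has every $I'_h$ as a prefix. From time $(h+6)/\kappa$ on, its unfinished weight is at most $1-w(I'_h)$. Its value is thus at most $7/\kappa+\frac1\kappa\sum_h(1-w(I'_h))$, and (2.1) completes the proof. ∎

### 2.4. Finding a splitter

We use the following *halving* argument twice. Suppose that in every connected induced subgraph of some graph we can find a set of measure at most $\beta$ whose removal leaves components of at most half the measure of that subgraph. Apply this recursively to all components of measure more than $\gamma$. There are at most $1/\gamma$ levels, each with at most $1/\gamma$ such components. So after deleting measure at most $\beta/\gamma^2$, all components have measure at most $\gamma$.

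**LEMMA 2.6.** *If the order is $t\mathsf V$-free and $\lambda$ is small enough in terms of $t$ and $\kappa$, then a splitter for any $\lambda$-light frame can be found in polynomial time.*

*Proof.* In each $U_h$, choose a maximal collection of disjoint copies of $\mathsf V$ with no comparabilities between different copies. It has fewer than $t$ members. Let $Q_0$ be the union of $N[x]$ over all chosen jobs $x$. Then $\mu(Q_0)\le3t\kappa\lambda$, and each $U_h\setminus Q_0$ is $\mathsf V$-free.

We claim that $G-Q_0$ is chordal. For a vertex $x$, let $h$ be the largest index with $x\in U_h$. A neighbor $y\succ x$ lies in $B_g\subseteq B_h$ for some $g\le h$. It is not in $A_h$, because $x$ is not. So all neighbors above $x$ lie in $U_h$. Those outside $Q_0$ are pairwise comparable, and hence pairwise adjacent. Any linear extension is therefore a perfect elimination order.

In a vertex-weighted chordal graph we can find a clique whose removal leaves components of at most half the weight [11]. A clique has measure at most $\lambda$. With halving, we delete at most $3t\kappa\lambda+\lambda/\gamma^2$ in total, which is at most $\gamma$ for small $\lambda$. ∎

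**LEMMA 2.7.** *The same holds if the order is $(\mathsf W+t\mathbf 1)$-free.*

*Proof.* We first find, for any job $z$, a set $Q_z$ of measure at most $(2t+3)\kappa\lambda$ such that no edge of $G-Q_z$ leaves ${\downarrow}z$.

An edge that leaves ${\downarrow}z$ has ends $x\prec y$ in some $U_h$, with $x\preceq z$ and $y\not\preceq z$. If $z\prec y$, then $z\in U_h$ and $y\in N[z]$. Otherwise $y$ is incomparable to $z$, and we call $xy$ an *$h$-edge*. For each $h$, choose a maximal collection of disjoint $h$-edges $x_iy_i$ with no comparabilities between different edges.

This collection has at most $t+1$ members. Otherwise $y_1\succ x_1\prec z\succ x_2\prec y_2$, together with $y_3,\dots,y_{t+2}$, would induce $\mathsf W+t\mathbf 1$. Let $Q_z$ be the union of the closed neighborhoods of all chosen endpoints, together with $N[z]$ if $z$ is a vertex of $G$. By maximality, $Q_z$ meets every edge that leaves ${\downarrow}z$.

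Now delete $Q_z$ for every $z$ in a $\theta$-net. Let $K$ be a remaining component of measure more than $\gamma$. For each net element $z$, the component $K$ is contained in ${\downarrow}z$ or disjoint from it. So every job $x$ satisfies
$$\mu(K\cap{\downarrow}x)\le\theta\quad\text{or}\quad\mu(K\setminus{\downarrow}x)\le\theta .$$
If some $x\in K$ violates the first inequality, take a minimal such $x$ and delete $x$ and $K\setminus{\downarrow}x$. This costs at most $\lambda+\theta$. In the remainder $K'$, every job satisfies the first inequality. Therefore
$$\sum_{x\in K'}\mu(x)\,\mu(K'\cap{\uparrow}x)=\sum_{y\in K'}\mu(y)\,\mu(K'\cap{\downarrow}y)\le\theta .$$
Delete the jobs $x$ with $\mu(K'\cap{\uparrow}x)>\sqrt\theta$. They have total measure at most $\sqrt\theta$.

Consider the full comparability graph on what is left of $K$. It contains all edges of $G$ on this set, and its closed neighborhoods have measure at most $2\sqrt\theta$. Its induced paths are fences. A fence $v_1,\dots,v_{2t+6}$ contains $\mathsf W+t\mathbf 1$: take five of the first six elements, and $v_8,v_{10},\dots,v_{2t+6}$. So induced paths have at most $2t+5$ vertices.

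In any connected vertex-weighted graph, the Gyárfás argument finds an induced path such that deleting its closed neighborhood leaves components of at most half the weight [4, 8]. Halving thus applies with $\beta=(4t+10)\sqrt\theta$.

There are at most $1/\gamma$ components $K$. The total deleted measure is at most
$$m(\theta)(2t+3)\kappa\lambda+\lambda/\gamma+(4t+12)\sqrt\theta/\gamma^3 .$$
Choose first $\theta$ and then $\lambda$ so that this is at most $\gamma$. ∎

**THEOREM 2.8.** *For every tame $H$, the problem $1|prec|\sum w_jC_j$ has a deterministic EPTAS on $H$-free orders.*

*Proof.* By duality and by enlarging $H$, we may assume that $H$ is $t\mathsf V$ or $\mathsf W+t\mathbf 1$. Given $\eta\le 1$, let $\kappa=\lceil13/\eta\rceil$ and take $\lambda$ from Lemma 2.6 or 2.7. For each frame of Lemma 2.4, find a splitter and run the algorithm of Lemma 2.5, skipping infeasible linear programs. The best schedule found has value at most $\mathrm{OPT}+\eta$. Now apply Lemma 2.1. ∎

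## 3. Hardness for the other posets

We start from the following gap problem. Here $c(\partial S)$ is the weight of the edges that leave $S$.

**THEOREM 3.1** (Bonnet [6])**.** *There is an integer $\omega\ge1$ such that, for an $n$-vertex graph $(V,E)$ with edge weights $c_e\ge0$ and $c(E)\le\omega$, it is NP-hard to distinguish between the following cases.*

*(Yes) Some $S$ with $|S|=\lfloor n/2\rfloor$ has $c(\partial S)\le1$.*

*(No) Every $S$ with $n/4\le|S|\le3n/4$ has $c(\partial S)\ge4$.*

This is the multigraph of [6, Lemma 4] with $h=22\cdot40002$ and weight $1/(40002n^2)$ on each edge. The bound on $c(E)$ is the last line of the proof of that lemma. The set $S$ in the Yes case is the first half of the leaves of its tree, as in [6, section 6]. The same gap also follows from the small set expansion hypothesis [24, Theorem 4.1].

### 3.1. Sandwich orders

**DEFINITION 3.2.** A *sandwich order* consists of three antichains $X,Y,Z$. Every job of $X$ precedes every job of $Z$. Each job of $Y$ has at most one predecessor, which is in $X$, and at most one successor, which is in $Z$.

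**LEMMA 3.3.** *Sandwich orders have no additive scheme unless P = NP.*

*Proof.* Take an instance of Theorem 3.1 and let $\rho=1/(200+8\omega)$. We may assume that $n\ge1/\rho$ and $c(E)>0$. Let $d_v$ be the weighted degree of $v$, and put
$$\pi_v=\frac{1-\rho}n+\frac{\rho\,d_v}{2c(E)} .$$
This probability measure satisfies $\pi_v\le2\rho$ and $|\pi(S)-|S|/n|\le\rho$ for all $S$.

*An ordering problem.* Let $X$ contain a job $x_v$ of length $\rho\pi_v$ for each vertex $v$, and a job $x_0$ of length $1-\rho$. Let $Z$ contain a job $z_e$ of weight $\rho c_e/c(E)$ for each edge $e$, and a job $z_0$ of weight $1-\rho$.

Given orderings of $X$ and $Z$, let $C_v$ be the length of $X$ up to and including $x_v$. Let $D_e$ be the weight of $Z$ from $z_e$ onward. Define
$$\Psi=\frac{100}\rho\sum_v\pi_v\min(C_v,1-C_v)+\sum_{e=uv}c_e\big(2-|C_u-D_e|-|C_v-D_e|\big).$$

Let $S$ be the set of $v$ with $x_v$ before $x_0$, and let $s=\pi(S)$. The first term equals
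$$50\Big(s^2+(1-s)^2+\sum_{v\in S}\pi_v^2-\sum_{v\notin S}\pi_v^2\Big),$$
which is within $100\rho$ of $25+100(s-\frac12)^2$.

Each $C_v$ and $D_e$ is within $\rho$ of 0 or 1, and every choice of these 0/1 values is possible. Rounding them changes the second term by at most $4\omega\rho$. After rounding, its minimum over the orderings of $Z$ is $c(\partial S)$. Hence $\min\Psi$ is within $1/2$ of
$$25+\min_S\Big(100\big(\pi(S)-\tfrac12\big)^2+c(\partial S)\Big).$$
In the Yes case, this gives $\min\Psi\le27$. In the No case, every $S$ has $c(\partial S)\ge4$ or $|\pi(S)-\frac12|\ge\frac15$, so $\min\Psi\ge28$.

*The scheduling instance.* Call the lengths in $X$ and the weights in $Z$ the *main* data. All other data are multiples of a small constant $\zeta>0$. Put $a_v=100\pi_v/\rho+d_v$ and $K=(100+2\omega)/\rho^2$.

- For each $v$, add a job $y_v\succ x_v$ with length $100\zeta\pi_v/\rho$ and weight $200\zeta\pi_v/\rho$.
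- For each $e$ and $v\in e$, add a job $y_{ve}$ with $x_v\prec y_{ve}\prec z_e$ and with length and weight $2\zeta c_e$.
- Give $x_v$ weight $\zeta(Kp(x_v)-a_v)$, and give $x_0$ weight $\zeta Kp(x_0)$.
- Give $z_e$ length $\zeta(Kw(z_e)-2c_e)$, and give $z_0$ length $\zeta Kw(z_0)$.

All these numbers are nonnegative by the choice of $K$. Let all of $X$ precede all of $Z$, and expand the value $\sum p_iw_j$ of a schedule in powers of $\zeta$. The constant term is 1. The quadratic term is $O(\zeta^2)$, with a constant that depends only on $\omega$.

In the linear term, a job of $Y$ pays its weight times the main length before it, plus its length times the main weight after it. It is either before all of $Z$ or after all of $X$. So for fixed orderings of $X$ and $Z$, its best position is directly after its predecessor or directly before its successor (at the very end, for $y_v$). After division by $\zeta$, the jobs $y_v$ and $y_{ve}$ then contribute
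$$\frac{100\pi_v}\rho\min(2C_v+1,\,2)=\frac{100\pi_v}{\rho}\big(1+C_v+\min(C_v,1-C_v)\big)$$
and
$$2c_e\big(1+\min(C_v,D_e)\big)=c_e\big(2+C_v+D_e-|C_v-D_e|\big).$$
Up to a constant, these contributions add up to $\Psi+\sum_va_vC_v+\sum_e2c_eD_e$.

The jobs of $X\cup Z$ contribute $-\sum_va_vC_v-\sum_e2c_eD_e$, plus
$$\frac K2\Big(1+\sum_{x\in X}p(x)^2\Big)+\frac K2\Big(1+\sum_{z\in Z}w(z)^2\Big),$$
which does not depend on the orderings. Thus
$$\mathrm{OPT}=1+\zeta(K_0+\min\Psi)+O(\zeta^2)$$
for an easily computed number $K_0$. For small constant $\zeta$, the two cases are separated by $\zeta/2$, while $p(J),w(J)\le2$. An additive scheme would distinguish them. ∎

### 3.2. Incidence orders

The *incidence order* of a simple graph has a job for each vertex and each edge, and each edge is preceded by its two ends.

**LEMMA 3.4.** *An additive scheme for incidence orders yields one for sandwich orders.*

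*Proof.* Take a normalized sandwich instance and a constant $0<\xi\le1$. Put $L=3/\xi^2$ and $K=2L/\xi$. Add a job $o$ of zero length and weight, and create the following arcs:

- an arc $x\to o$ for each $x\in X$, *owned* by $x$;
- an arc $o\to z$ for each $z\in Z$, owned by $z$;
- an arc for each precedence relation that involves a job $y\in Y$, owned by $y$.

The cost $c_{ij}$ of an arc is $L$ times the measure of its owner. The total cost is at most $2L$. Let $c_j$ be the cost of the arcs that enter $j$.

Take the incidence order of the underlying graph. Vertex $j$ gets length $p'_j=p_j+c_j/K$ and weight $w_j+Kp_j$. Arc $ij$ gets length 0 and weight $c_{ij}$. We may assume that arcs are scheduled as early as possible. The value of a schedule is then
$$K\sum_jp'_jC_j+R,\qquad\text{where}\quad R=\sum_jw_jC_j+\sum_{i\to j}c_{ij}\max(C_i-C_j,0).$$
The first term does not depend on the schedule. The lengths grew by at most $\xi$ in total. So an optimal sandwich schedule, with $o$ inserted between $X$ and $Z$, has $R\le\mathrm{OPT}+\xi$. The new instance has bounded total length and weight. Hence the additive scheme finds a schedule with $R\le\mathrm{OPT}+2\xi\le3$.

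Let $Q$ be the set of owners of arcs with $C_i-C_j>\xi$. Then $\mu(Q)\le3/(\xi L)=\xi$. If $i\prec j$ in the sandwich order and $i,j\notin Q$, then $C_i\le C_j+2\xi$.

Schedule the sandwich instance by the keys $C_j$ for $j\notin Q$ and $\infty$ for $j\in Q$. By (1.1), a job $j\notin Q$ completes by time $C_j+2\xi+p(Q)\le C_j+4\xi$. The jobs of $Q$ contribute at most $w(Q)\le2\xi$. The value is at most $\mathrm{OPT}+8\xi$. ∎

**THEOREM 3.5.** *If $H$ is not tame, then $1|prec|\sum w_jC_j$ has no PTAS on $H$-free orders unless P = NP.*

*Proof.* Assume P ≠ NP and that $H$-free orders have a PTAS. By Lemmas 3.3 and 3.4 and duality, $H$ is an induced subposet of a sandwich order, of an incidence order, and of the dual of an incidence order. By the last two facts, $H$ has no three-element chain, and its comparability graph has maximum degree at most 2 and no 4-cycle.

Consider $H$ inside a sandwich order. If it avoids $Z$, it is an induced subposet of $t\mathsf V$ for some $t$. If it avoids $X$, it is one of $t\Lambda$. Otherwise, $H\cap(X\cup Z)$ is complete bipartite, and so it is a path on two or three vertices. Each element of $H\cap Y$ has at most one neighbor in $H$, since there is no three-element chain. Thus $H$ is a fence with at most five elements plus isolated points. In every case $H$ is tame. ∎

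## 4. Ratios below two

### 4.1. Finding an anticomplete pair

Two vertex sets are *anticomplete* if no edge joins them. The existence of the sets in the next lemma is due to Scott, Seymour, and Spirkl [20]. From Chudnovsky et al. [9] we borrow the use of ordered blocks, properties (I) and (U) below, and the distinction between inner and outer blocks. We finish the argument by a greedy selection, which can be carried out in polynomial time.

**LEMMA 4.1.** *Let $T$ be a forest with a fixed bipartition. There exist $\varepsilon>0$ and a polynomial time algorithm with the following property. Let $G$ be a bipartite graph with sides $X,Y$ of size $\nu$, with all degrees below $\varepsilon\nu$, and with no induced copy of $T$ that respects the sides. Then the algorithm finds anticomplete sets $A\subseteq X$ and $B\subseteq Y$, each of size at least $\varepsilon\nu$.*

*Proof.* Define rooted binomial trees as follows. $S_0$ is a single vertex. $S_{q+1}$ is obtained by joining the roots of two copies of $S_q$, and either of these roots may serve as the new root. Every rooted tree is a rooted subtree of $S_q$ for all large $q$. Fix $r\ge1$ such that $S_r$ contains an induced $T$ whichever side its root is on, and let $\tau=2^r$. The graphs in question have no induced $S_r$.

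*A sequence of counterexamples.* Suppose that the lemma is false. Enumerate all algorithms with a polynomial clock, starting with the one that outputs $(X,Y)$. Running the first $k$ of them and checking their outputs takes polynomial time. So there is a valid input $G_k$ for $\varepsilon=1/k$, with sides of size $\nu_k$, on which the first $k$ algorithms all fail. This graph has an edge, so $\nu_k>k$.

Fix a nonprincipal ultrafilter on the indices $k$. A statement is said to hold if it is true for a set of indices in the ultrafilter, and we drop $k$ from the notation. By a *set* we now mean a vertex set that is computed from $G_k$ by one polynomial time algorithm, the same for all $k$. A set is *positive* if it has size at least $c\nu$ for some constant $c>0$.

A finite union of nonpositive sets is nonpositive. Any pair of sets is the output of some algorithm in the enumeration, so
$$\text{there is an edge between any positive }A\subseteq X\text{ and any positive }B\subseteq Y.\tag{4.1}$$
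All sets below come from greedy procedures and from exhaustive search over subgraphs of bounded size. Any choice among boundedly many options is constant on a member of the ultrafilter and can be built into the algorithm.

*Blocks.* Partition each side into a large constant number of positive *blocks*. A *pattern* is a bipartite graph whose vertices are distinct blocks. It *occurs* if it is induced by some choice of one vertex from each of these blocks. A *shrinking* replaces every block by a positive subset. Pass to a shrinking in which the number of occurring patterns is minimum. Then:

**(I)** A pattern that occurs also occurs in every shrinking.

By the product Ramsey theorem, we can retain blocks $X_1,\dots,X_{4\tau}$ and $Y_1,\dots,Y_{4\tau}$ such that the following also holds.

**(U)** An occurring pattern with at most $\tau$ vertices still occurs when it is moved to other blocks, provided that the order on each side is preserved.

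The first $\tau$ and last $\tau$ blocks of each side are *outer*, and the others are *inner*. Call $X_i$ *exposed* if there is a set $Z$, contained in one block of $Y$, such that $X_i\cap N(Z)$ is positive and $X_g\setminus N(Z)$ is positive for every $g$. Exposed blocks of $Y$ are defined symmetrically.

*Case 1: both sides have an exposed inner block.* We show by induction that every tree with at most $\tau$ vertices occurs, with either assignment of sides. This is clear for one vertex. Otherwise, remove a leaf, and suppose by symmetry that its neighbor $v$ belongs to side $X$. Let $Z$ expose the inner block $X_i$.

By (U), the smaller tree occurs with $v$ at $X_i$ and without using the block of $Z$. By (I), it has such a copy with $v\in N(Z)$ and all other $X$-vertices outside $N(Z)$. Adding a neighbor of $v$ from $Z$ restores the leaf. In particular $S_r$ occurs, which is a contradiction.

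*Case 2: some side, say $X$, has no exposed inner block.* For $i\le\tau$, let $q_i$ be the largest $q$ such that $S_q$ occurs with its root in $X$ and in an earlier block than its other $X$-vertices. For $i>3\tau$, define $q_i$ in the same way with "later" for "earlier". Note that $q_i<r$.

For outer $i$, let $\mathcal E_i$ be the family of all occurring patterns $S_{q_i}$ with root $X_i$ and all other $X$-blocks inner. By (U), any collection of at most $\tau/2$ blocks other than $X_i$ is avoided by some member of $\mathcal E_i$.

A *bundle* is an inclusion-minimal vertex set that

- meets every block,
- has exactly one vertex in each outer block of $X$, and
- contains a copy of every pattern in every $\mathcal E_i$ (these copies may overlap).

Bundles have size at most some constant $b$. Every shrinking contains a bundle. Indeed, by (I), the vertices of its block $X_i$ that root no copy of a given $E\in\mathcal E_i$ within the shrinking form a nonpositive set. So some vertex roots copies of all $E\in\mathcal E_i$.

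Greedily choose a maximal family of disjoint bundles, and let $m$ be its size. Then $m\ge c\nu$ for some $c>0$, since otherwise the unused vertices would form a shrinking.

For distinct bundles $P,P'$ of the family, draw an arc $P\to P'$ if an $X$-vertex of $P$ is adjacent to a $Y$-vertex of $P'$. The arc is *inner* if some such $X$-vertex is in an inner block, and *outer* otherwise. Charge each inner arc to its head and each outer arc to its tail.

Initially all bundles are alive. While more than $m/2$ are alive, do the following in the digraph on the living bundles:

> Select a bundle that has $d\ge1$ neighbors and is charged with at least $d/2$ arcs. Kill it and all its neighbors.

There is always an arc, by (4.1) applied to the $X$-vertices of half of the living bundles and the $Y$-vertices of the other half. A suitable bundle then exists by averaging.

A step kills at most $1+b\nu/k$ bundles, so at least $m/4$ bundles survive. Their vertices form a shrinking that is anticomplete to every selected bundle. Also, a step kills $d+1\le2d$ bundles. So at least $m/8$ arcs are charged to selected bundles at the time of their selection. Among these arcs, the inner ones have distinct tails and the outer ones have distinct heads.

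Suppose that at least $m/16$ of them are inner. Then for some inner $i$ and some $j$, the vertices of the selected bundles in $Y_j$ have a positive set of neighbors in $X_i$. They have no neighbors among the survivors. So $X_i$ is exposed, contrary to our assumption.

Hence at least $m/16$ of the arcs are outer. For some outer $i$ and some $j$, the following set $Y^*\subseteq Y_j$ is therefore positive. It consists of the vertices $y$ for which there is a selected bundle $P$ such that $y$ is adjacent to the vertex of $P$ in $X_i$ and to no vertex of $P$ in an inner block.

Let $q'<r$ be largest such that $S_{q'}$ occurs with root $Y_j$. By (U), we may take all its $X$-blocks to be inner. By (I), it has a copy $F$ with root $y\in Y^*$ and all other vertices among the survivors. Let $P$ be the selected bundle for $y$, and let $x$ be its vertex in $X_i$. Inside $P$, take a copy $E$ of a member of $\mathcal E_i$ that avoids the blocks of $F$.

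The only edge between $E$ and $F$ is $xy$. So with $q=\min(q_i,q')$, the tree $S_{q+1}$ occurs with $x$ and $y$ as its two possible roots. Rooting it at $x$ shows that $q_i>q$. Rooting it at $y$ shows that $q'>q$. This contradiction completes the proof. ∎

### 4.2. Excluding a forest

We use two known facts.

1. The Sidney decomposition [21] partitions $J$, in polynomial time, into a sequence of sets $J_i$ such that concatenating optimal schedules for them is optimal. Moreover, $\mathrm{OPT}(J_i)\ge p(J_i)w(J_i)/2$ for each $i$ [7, 17].
2. Let $\Phi=\sum_{i\preceq j}p_iw_j$ be the cost common to all schedules. Minimizing the remaining cost is a vertex cover problem [1, 10]. So a schedule of value at most $\Phi+2(\mathrm{OPT}-\Phi)$ can be found in polynomial time.

**THEOREM 4.2.** *If the comparability graph of $H$ is a forest, then for some $c_H>0$ there is a polynomial time $(2-c_H)$-approximation algorithm for $H$-free orders.*

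*Proof.* Note that $H$ has no three-element chain. Put its minimal elements on side $X$ and the others on side $Y$. Let $T$ be its comparability graph with a new leaf attached to every vertex. Take $\varepsilon$ from Lemma 4.1, and let $c_H=\varepsilon^2/4$.

By the first fact, it suffices to treat a normalized instance with $1/2\le\mathrm{OPT}\le1$. If $\Phi\ge c_H$, the second fact gives value at most $(2-c_H)\mathrm{OPT}$. So assume that $\Phi<c_H$.

Let $\nu=\lceil4n/\varepsilon\rceil$. Give job $j$ exactly $\lfloor\nu p_j\rfloor$ vertices in $X$ and $\lfloor\nu w_j\rfloor$ vertices in $Y$. Join an $X$-vertex of $i$ to a $Y$-vertex of $j$ whenever $i\preceq j$. There are at most $\Phi\nu^2$ edges.

Fill up both sides to size $\nu$ with isolated *dummy* vertices. Also turn every vertex of degree at least $\varepsilon\nu$ into a dummy by deleting its edges. Each side has at most $n+\Phi\nu/\varepsilon\le\varepsilon\nu/2$ dummies.

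This graph has no induced $T$ that respects the sides. Such a copy would use no dummies. Let $j_u$ be the job of the vertex representing $u\in H$.

- If $u\ne u'$ are on the same side, their private leaves show that $j_u$ and $j_{u'}$ are distinct and incomparable.
- If $u$ is on side $X$ and $v$ on side $Y$, then $j_u\preceq j_v$ exactly when $u\prec v$. Also $j_v\not\preceq j_u$, since otherwise transitivity would make the leaves of $u$ and $v$ adjacent.

So the jobs $j_u$ would induce $H$.

Apply Lemma 4.1 and discard the dummies. We obtain job sets $A$ and $B$ with $p(A)\ge\varepsilon/2$, $w(B)\ge\varepsilon/2$, and $A\cap{\downarrow}B=\emptyset$. A schedule that starts with ${\downarrow}B$ has value at most
$$1-p(A)w(B)\le1-c_H\le(2-2c_H)\mathrm{OPT}.\qquad∎$$

### 4.3. Excluding a poset with a cycle

**THEOREM 4.3.** *Suppose that the comparability graph of $H$ has a cycle. For constants $\alpha\ge1$ and $\epsilon>0$, a polynomial time $\alpha$-approximation algorithm for $H$-free orders yields a polynomial time $(\alpha+\epsilon)$-approximation algorithm for all orders.*

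*Proof.* Take any instance, a small constant $\xi>0$, and $\theta=\xi/(2n)$. We need a bipartite graph $R$ of girth greater than $|H|$, with sides of equal size $\nu\ge n$, in which any two sets of at least $\theta\nu$ vertices on opposite sides are joined by an edge.

Choose primes $a,b\equiv1\pmod4$ of polynomial size with $a>4/\theta^2$ and $b>a^{|H|}$. The graph of Lubotzky, Phillips, and Sarnak [16] is $(a+1)$-regular and has $\Theta(b^3)$ vertices. Its girth is at least $2\log_ab$, and its nontrivial eigenvalues have absolute value at most $2\sqrt a$. Let $R$ be this graph if it is bipartite, and its bipartite double cover otherwise. The expander mixing lemma gives the required property.

Let $s=\lfloor\nu/n\rfloor$. For each job $j$, reserve $s$ vertices $X_j$ on one side of $R$ and $s$ vertices $Y_j$ on the other, all these sets being disjoint. The vertices of $X_j$ become jobs of length $p_j/s$ and weight 0. Those of $Y_j$ become jobs of length 0 and weight $w_j/s$. Let $x\in X_i$ precede $y\in Y_j$ if $i\preceq j$ and $xy$ is an edge of $R$.

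The comparability graph of the new order is a subgraph of $R$, so the order is $H$-free. Its optimal value is at most $\mathrm{OPT}$: in an optimal schedule, replace each $j$ by $X_j$ followed by $Y_j$.

Conversely, take a schedule for the new instance, of value $\Omega$. Let $T_j$ be the $\lceil\xi s\rceil$th smallest completion time in $Y_j$. Then $\Omega\ge(1-\xi)\sum_jw_jT_j$.

If $i\preceq j$, the jobs of $X_i$ that are unfinished at time $T_j$ are anticomplete in $R$ to the first $\lceil\xi s\rceil$ jobs of $Y_j$. Since $\xi s\ge\theta\nu$, there are fewer than $\xi s$ of them. It follows that
$$(1-\xi)\,p\big({\downarrow}\{i:T_i\le T_j\}\big)\le T_j .$$
By (1.1), scheduling the original instance by the keys $T_j$ gives value at most $\Omega/(1-\xi)^2$. Choose $\xi$ so that $\alpha/(1-\xi)^2\le\alpha+\epsilon$. ∎

## 5. Consequences and open problems

Under the conjecture used by Bansal and Khot [5], and assuming P ≠ NP, Theorems 4.2 and 4.3 show that $H$-free orders admit a constant ratio below 2 exactly when the comparability graph of $H$ is a forest. The proof of Lemma 4.1 gives no explicit bound on $c_H$ or on the exponent of the running time. It would be interesting to find the best ratio even for $H=\mathsf V+\Lambda$.

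The exact complexity for tame $H$ is only partly known. The problem is NP-hard when $H$ contains $\mathbf 2+\mathbf 2$ [2], and it is polynomial when $H$ is the four-element fence [15]. We do not know what happens when isolated points are added to that fence.

## References

[1] C. Ambühl and M. Mastrolilli, *Single machine precedence constrained scheduling is a vertex cover problem*, Algorithmica, 53 (2009).

[2] C. Ambühl, M. Mastrolilli, N. Mutsanas, and O. Svensson, *On the approximability of single-machine scheduling with precedence constraints*, Math. Oper. Res., 36 (2011).

[3] C. Ambühl, M. Mastrolilli, and O. Svensson, *Inapproximability results for sparsest cut, optimal linear arrangement, and precedence constrained scheduling*, in Proc. FOCS, 2007.

[4] G. Bacsó, D. Lokshtanov, D. Marx, M. Pilipczuk, Z. Tuza, and E. J. van Leeuwen, *Subexponential-time algorithms for maximum independent set in $P_t$-free and broom-free graphs*, Algorithmica, 81 (2019).

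[5] N. Bansal and S. Khot, *Optimal long code test with one free bit*, in Proc. FOCS, 2009.

[6] É. Bonnet, *Constant-factor hardness of treewidth and related parameters*, preprint, arXiv:2612.04558, 2026.

[7] C. Chekuri and R. Motwani, *Precedence constrained scheduling to minimize sum of weighted completion times on a single machine*, Discrete Appl. Math., 98 (1999).

[8] M. Chudnovsky, M. Pilipczuk, M. Pilipczuk, and S. Thomassé, *Quasi-polynomial time approximation schemes for the maximum weight independent set problem in $H$-free graphs*, in Proc. SODA, 2020.

[9] M. Chudnovsky, A. Scott, P. Seymour, and S. Spirkl, *Pure pairs. I. Trees and linear anticomplete pairs*, Adv. Math., 375 (2020).

[10] J. R. Correa and A. S. Schulz, *Single-machine scheduling with precedence constraints*, Math. Oper. Res., 30 (2005).

[11] J. R. Gilbert, D. J. Rose, and A. Edenbrandt, *A separator theorem for chordal graphs*, SIAM J. Algebraic Discrete Methods, 5 (1984).

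[12] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen, *New approaches to multi-objective optimization*, Math. Program., 146 (2014).

[13] D. Haussler, *Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A, 69 (1995).

[14] D. J. Kleitman and K. J. Winston, *On the number of graphs without 4-cycles*, Discrete Math., 41 (1982).

[15] E. L. Lawler, *Sequencing jobs to minimize total weighted completion time subject to precedence constraints*, Ann. Discrete Math., 2 (1978).

[16] A. Lubotzky, R. Phillips, and P. Sarnak, *Ramanujan graphs*, Combinatorica, 8 (1988).

[17] F. Margot, M. Queyranne, and Y. Wang, *Decompositions, network flows, and a precedence constrained single-machine scheduling problem*, Oper. Res., 51 (2003).

[18] J. Nešetřil and V. Rödl, *Chromatically optimal rigid graphs*, J. Combin. Theory Ser. B, 46 (1989).

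[19] OpenAI, *Constant-factor hardness of uniform sparsest cut*, manuscript, 2026.

[20] A. Scott, P. Seymour, and S. Spirkl, *Pure pairs. IV. Trees in bipartite graphs*, J. Combin. Theory Ser. B, 161 (2023).

[21] J. B. Sidney, *Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs*, Oper. Res., 23 (1975).

[22] R. Sitters, *Polynomial time approximation schemes for the traveling repairman and other minimum latency problems*, SIAM J. Comput., 50 (2021).

[23] G. J. Woeginger, *On the approximability of average completion time scheduling under precedence constraints*, Discrete Appl. Math., 131 (2003).

[24] Y. Wu, P. Austrin, T. Pitassi, and D. Liu, *Inapproximability of treewidth and related problems*, J. Artificial Intelligence Res., 49 (2014).
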